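# The Breakdown Point of Memory-limited Feature Screening for High-dimensional Contaminated Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening methods, including those that alternate between denoising and screening, read the features one at a time and remember little about them. We determine how much contamination such procedures can tolerate in Huber's model, where both the response and the features of a noisy observation are arbitrary. Consider a linear model with $p$ independent standard Gaussian features and $m$ nonzero coefficients of equal size, no smaller than the noise level. Let $n=p^{o(1)}$ exceed $m\log p$ by a power of $n$, and let the signal and noise scales be polynomial in $n$. The critical ratio of noisy to clean observations is then
$$2\sqrt{\log\{n/(m\log p)\}/(\pi m)},$$
whenever this quantity is bounded. Above it, every procedure whose screening size and product of passes and memory are at most $p^{1-\delta}$ can be made to miss all relevant features. Below it, a new one-pass procedure retains them all. The sharp threshold extends to unequal coefficients when it tends to zero, and its order then extends to well-conditioned Gaussian designs. For every fixed finite-alphabet model with i.i.d. features, we find the exact critical ratios with and without the memory limit. No unproved hardness assumption is used.

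*Key words and phrases:* Breakdown point, communication complexity, Huber contamination, joint feature screening, maximal leakage, sure screening property.

## 1. Introduction

Feature screening is meant for data with so many features that little more than a scan of them is affordable. Sure independence screening (Fan and Lv, 2008) scans them once. Its iterative version, forward regression (Wang, 2009), the sparse MLE (Xu and Chen, 2014) and HOLP (Wang and Leng, 2016) capture joint effects by scanning repeatedly. Between scans they keep only a small summary, such as a residual vector and a working set.

Wang, Lai, Xu and Li (to appear) bring this approach to contaminated data. Their hybrid denoising-screening (HDS) alternately removes observations and features, so that each step can help the other. Their identifiability results require a noise-free strip around the true regression plane, and their sure screening theorem requires an initial value near the truth. They expect the method to work under more general noise, and their simulations contaminate the features as well as the response. This raises a question about the whole approach: how much arbitrary contamination can any combination of denoising and screening withstand?

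The known results leave a wide gap. Suppose that the features are independent and Gaussian, and that the $m$ nonzero coefficients exceed the noise level. With unrestricted access to the data, a small constant fraction of noisy observations is harmless once $n\gg m\log p$ (Gao, 2020). Polynomial time suffices with about $m^2\log p$ observations (Liu et al., 2020), but such algorithms examine pairs of features. The related subquadratic algorithms for sparse means (Pensia, 2024; Iakovidis and Pensia, 2026) also search for correlated pairs. For methods that scan the features, Chen, Caramanis and Mannor (2013) and Liu, Li and Caramanis (2019) guarantee only a fraction of order $1/\{\sqrt m\log(np)\}$, though for sub-Gaussian designs and a stronger adversary. To our knowledge, it was not known whether this decay in $m$ is unavoidable.

In this paper, we show that it is, and we locate the threshold exactly. For equal coefficients, a fixed level of contamination forces every memory-limited procedure to use a sample size exponential in $m$. The matching procedure is itself a hybrid. It screens with the extreme values of each feature, and it uses the *irrelevant* features to denoise. The same arguments apply to arbitrary regression and classification models on finite alphabets, where both critical ratios are given by the maximal leakage of Issa, Wagner and Kamath (2020).

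Several ingredients have predecessors. Diakonikolas et al. (2026) exploit the tails of *clean* covariates, and match several distributions through the integral of their pointwise maximum. Memory lower bounds from multiparty set disjointness go back to Alon, Matias and Szegedy (1999). Dagan and Shamir (2018) bound the memory needed to detect correlations when observations, rather than features, are streamed. We also borrow the tournament format from Chen and Chen (2009), outlier filtering from robust statistics (Diakonikolas and Kane, 2023), and robust gradient steps from Prasad et al. (2020).

Section 2 defines the class of procedures and presents the new method. Section 3 states the results, Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in the supplementary material that follows.

## 2. Methodology

### 2.1 Model and Problem Setup

We observe $n$ independent draws $(y_i,\boldsymbol x_i)$, with $\boldsymbol x_i\in\mathbb R^p$, from
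$$\pi_1P+\pi_0Q,\qquad \pi_0+\pi_1=1.\tag{2.1}$$
The noise law $Q$ is arbitrary, and $r=\pi_0/\pi_1$ is the noisy-to-clean ratio (NCR). Except in Theorem 4, the clean law $P$ is
$$y=\boldsymbol x^{\mathrm T}\boldsymbol\beta^*+\varepsilon,\qquad \boldsymbol x\sim N(\boldsymbol 0,\boldsymbol\Sigma),\qquad \varepsilon\sim N(0,\sigma^2),\tag{2.2}$$
with $\varepsilon$ independent of $\boldsymbol x$. Let $\mathcal M$ be the support of $\boldsymbol\beta^*$, $m=|\mathcal M|$ and $\beta_{\min}=\min_{j\in\mathcal M}|\beta_j^*|$. All clean features have the same known marginal law $\mu$, which is $N(0,1)$ in (2.2). Variances and correlations always refer to $P$. A *placement* is an assignment of the relevant features to columns.

**Definition 1.** A procedure with $T$ passes and $S$ bits reads the columns $1,\dots,p$ in order, $T$ times. At each step it may use the current column, the whole response vector, its own random numbers and unlimited computation. Only $S$ bits are carried to the next step. It outputs a set $\hat{\mathcal M}$ of at most $K$ features. A sequence of procedures is *memory-limited* if $ST+K\le p^{1-\delta}$ for some fixed $\delta>0$.

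**Remark 1.** When $\log n=o(\log p)$, the definition allows $S$, $T$ and $K$ to be any polynomials in $n$. It therefore covers the screening methods of Section 1, including HDS, when they and their initializations use polynomially many iterations, working features and bits of precision.

### 2.2 A Denoising-screening Tournament

A weakly correlated feature says most about the response when its own value is extreme. Noisy observations can imitate this effect. To imitate it for most features at once, however, they must be extreme in too many of them, and this can be detected.

Let $\mathcal E$ be an event concerning one observation and $U$ a set of feature values. Fix a small $\gamma$ and a block size $B$ with $\gamma B$ an integer. The *tournament for $(\mathcal E,U)$* has $L=\lceil\gamma^{-1}\log p\rceil$ rounds, each using a fresh batch of $n'$ observations. In a round, the surviving features are cut into consecutive blocks of size $B$, and an incomplete last block survives automatically. Each complete block $\mathcal B$ undergoes two steps.

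1. **Denoising.** Put $v_i=1$ if $\sum_{l\in\mathcal B}I(x_{il}\in U)\le(1+\gamma)B\mu(U)$, and $v_i=0$ otherwise.
2. **Screening.** Compute $Z_l=\sum_iv_iI\{(y_i,\boldsymbol x_i)\in\mathcal E,\ x_{il}\in U\}$, and discard the $\gamma B$ features with the smallest scores.

If $p_k$ features survive $k$ rounds, then $p_{k+1}-B\le(1-\gamma)(p_k-B)$. Hence at most $B+1$ survive the tournament. Given the indicators of $\mathcal E$, all rounds can be run in one pass, by keeping one buffer per round and processing it whenever it fills.

### 2.3 Algorithm

The inputs are a margin $\eta\in(0,1)$, the constants $\kappa$ and $\tau$ of Section 3, and a number $\Lambda\ge1$. The aim is to detect squared correlations of size $1/\Lambda$. Define
$$\ell=\log\frac{n}{\Lambda\log p},\qquad r^*=r^*(\Lambda)=2\sqrt{\frac{\ell}{\pi\Lambda}}.\tag{2.3}$$

Set $\gamma=1/\lceil50/\eta\rceil$ and $t=(1-\eta/4)\sqrt{2\ell}$. Let $B$ be the smallest multiple of $1/\gamma$ exceeding $\Lambda e^{(1-\eta/4)\ell}$. For a large constant integer $G$, put
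$$u_k=-t+2tk/G,\qquad U_k=[u_k-1,u_k+1],\qquad k=0,\dots,G.$$
Let $\mathcal S$ consist of the numbers $\pm(1+G^{-2})^i$, $i\in\mathbb Z$, with absolute value in $[n^{-\tau-2},n^{\tau+2}]$.

Start from $\boldsymbol b=\boldsymbol 0$ and $A=\emptyset$. Run $R=\lceil C_0\log n\rceil$ stages, where $C_0$ is a large constant. Each stage has three steps.

1. Let $e=y-\boldsymbol x^{\mathrm T}\boldsymbol b$. Let $\mathcal E_{k,s}$ be the event that $u_k$ is the grid point nearest to $e/s$, with ties broken by a fixed rule.
2. Run the tournaments for all $(\mathcal E_{k,s},U_k)$, $0\le k\le G$, $s\in\mathcal S$, in parallel. Add their survivors to $A$.
3. On a fresh batch, estimate $\mathbb E(e\,\boldsymbol x_A)$ by the robust mean $\hat{\boldsymbol\xi}$ of Fact 2 in Section S1. Replace $\boldsymbol b$ by $\boldsymbol b+\hat{\boldsymbol\xi}/\kappa$.

The output is $\hat{\mathcal M}=A$. Tournament batches have size $n'=\lfloor n/(2RL)\rfloor$, and estimation batches have size $\lfloor n/(2R)\rfloor$. Each stage takes two passes, the second to fetch the columns in $A$.

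## 3. Theoretical Properties

We first identify the NCR at which every memory-limited procedure fails, and then show that the algorithm reaches it. Limits are taken as $n\to\infty$, with $\eta\in(0,1)$ fixed. We use the following conditions.

**C1** $\log n=o(\log p)$, $m\le n$, $\ell\ge c_0\log n$ for a constant $c_0>0$, and $r^*=O(1)$.

**C2** $\boldsymbol\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, for a constant $\kappa\ge1$.

**C3** $\sigma\ge n^{-\tau}$ and $\sigma+\|\boldsymbol\beta^*\|_2\le n^\tau$, for a constant $\tau$.

Condition C1 includes the usual ultrahigh-dimensional regime $\log p=n^a$, provided that $\Lambda\le n^{1-a-c_0}$ and $\log n=O(\Lambda)$. The matrix $\boldsymbol\Sigma$ in C2 need not be known.

For independent features, the difficulty of a coefficient vector is measured by
$$\Lambda^*=\max_{\emptyset\ne\mathcal H\subset\mathcal M}\frac{\sigma^2+\|\boldsymbol\beta^*_{\mathcal H}\|_2^2}{\|\boldsymbol\beta^*_{\mathcal H}\|_\infty^2}.\tag{3.1}$$
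Thus $1/\Lambda^*$ is the squared correlation available at the hardest step of population forward regression. Let $\mathcal H^*$ attain the maximum.

**Theorem 1.** *Let $\boldsymbol\Sigma=\mathbf I$, let C1 hold with $\Lambda=\Lambda^*$, and let $r\ge(1+\eta)r^*$. For every memory-limited procedure, even one that knows $r$, $\sigma$ and the values of the nonzero coefficients, there are a placement and a noise law $Q$ such that*
$$\Pr(\hat{\mathcal M}\cap\mathcal H^*\ne\emptyset)\to0.$$

The failure is complete: no member of $\mathcal H^*$ is retained, even with a screening size far above $n$. No choice of loss, initialization or trimming rule within Definition 1 avoids it.

**Theorem 2.** *Assume C1–C3 and $r\le(1-\eta)r^*$. The tournaments of the first stage use one pass and $n^{O(1)}$ bits, and retain at most $n^{1-c}$ features for a constant $c>0$. With probability tending to one, uniformly in $Q$, they retain every $j$ with $\mathrm{corr}^2(x_j,y)\ge1/\Lambda$.*

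Theorem 2 allows the noisy observations to be a majority. It concerns marginal correlations only. The later stages account for joint effects.

**Theorem 3.** *Assume C1–C3, $r\le(1-\eta)r^*$ and $r^*\to0$. The algorithm uses $O(\log n)$ passes, $n^{O(1)}$ bits and $O(np\log n)$ arithmetic operations, and $|\hat{\mathcal M}|\le n^{1-c}$ for a constant $c>0$. Moreover, $\Pr(\mathcal M\subset\hat{\mathcal M})\to1$, uniformly in $Q$ and the placement, in each of the following cases:*

*(i) $\boldsymbol\Sigma=\mathbf I$, $\kappa=1$ and $\Lambda\ge\Lambda^*$;*

*(ii) $\sigma=O(\beta_{\min})$ and $\Lambda\ge16\kappa^2m(1+\sigma^2/\beta_{\min}^2)$.*

*In case (ii), with probability tending to one, the $m$ entries of the final $\boldsymbol b$ that are largest in absolute value are exactly those in $\mathcal M$.*

Theorems 1 and 3(i) identify the breakdown point, constant included, for every coefficient vector satisfying their conditions. Theorem 3(ii) gives tolerance of order $\sqrt{(\log n)/m}$ for unknown well-conditioned covariances. This order is optimal over that class, since the class contains $\mathbf I$.

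We now drop linearity and normality. Let the clean features be i.i.d. from a law $\mu$ with full support on a finite set. Let $y$ take finitely many values, with an arbitrary conditional law $f(y\mid\boldsymbol x_{\mathcal M})$. For nonempty $\mathcal H\subset\mathcal M$, put $W_{\mathcal H}=(y,\boldsymbol x_{\mathcal M\setminus\mathcal H})$ and
$$\Gamma(\mathcal H)=\sum_w\ \max_{j\in\mathcal H,\ u}P(W_{\mathcal H}=w\mid x_j=u).$$
Then $\log\Gamma(\mathcal H)$ is the maximal leakage from $(J,x_J)$ to $W_{\mathcal H}$, for $J$ uniform on $\mathcal H$. Define
$$r_1=\min_{\emptyset\ne\mathcal H\subset\mathcal M}\Gamma(\mathcal H)-1,\qquad r_2=\min_{j\in\mathcal M}\Gamma(\{j\})-1.$$

**Theorem 4.** *Fix $\mu$, $m$, $f$ and $r$, and let $p\to\infty$. Procedures and constants may depend on these fixed quantities. Sure screening is understood uniformly over placements and $Q$.*

*(i) If $r<r_1$ and $n\ge C\log p\log\log p$, a memory-limited procedure with $2m$ passes and $K=O(1)$ has the sure screening property. If $r\ge r_1$, then for every sample size and every memory-limited procedure, some placement and $Q$ give $\Pr(\mathcal M\subset\hat{\mathcal M})\to0$.*

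*(ii) If $r<r_2$ and $n\ge C\log p$, an unrestricted procedure with $K=O(1)$ has the sure screening property. If $r\ge r_2$, no procedure with $K=o(p)$ has it, whatever the sample size.*

An unrestricted procedure needs each relevant feature to be visible when all the others are known. A memory-limited procedure needs some new feature to be visible whichever proper subset is known. The interval $[r_1,r_2)$ is exactly what the memory limit costs.

## 4. Examples

**Example 1. Equal Gaussian Signals.** Let $\boldsymbol\Sigma=\mathbf I$ and $|\beta_j^*|=\beta_0\ge\sigma$ on $\mathcal M$, and assume C3. Then $\mathcal H^*=\mathcal M$ and $\Lambda^*=m+\sigma^2/\beta_0^2$. Every relevant feature has squared correlation $1/\Lambda^*$ with $y$, so Theorems 1 and 2 match throughout C1.

If $m\asymp n^\zeta$ and $\log p\asymp n^a$, with $a,\zeta>0$ and $a+\zeta<1$, the critical NCR is
$$\{2+o(1)\}\sqrt{(1-a-\zeta)\log n/(\pi m)}.$$
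Alternatively, fix $r>0$, let $m=o(\log p)$ and $\log\log p=O(m)$, and take $n\asymp e^{\alpha m}\log p$ with $\alpha>0$. Memory-limited sure screening is possible if $\alpha>\pi r^2/4$ and impossible if $\alpha<\pi r^2/4$. For small $r$, unrestricted procedures need only $O(m\log p)$ observations (Gao, 2020).

**Example 2. Binary Features.** Let the features be independent random signs and $y=\sum_{j\in\mathcal M}x_j$. If $Y_h$ is a sum of $h$ signs that include $x_j$, then
$$P(Y_h=s\mid x_j=u)=P(Y_h=s)(1+us/h).$$
Hence $\Gamma(\mathcal H)=1+\mathbb E|Y_h|/h$ with $h=|\mathcal H|$, which is nonincreasing in $h$. Therefore $r_2=1$, whereas $r_1=\mathbb E|Y_m|/m$, which is about $\sqrt{2/(\pi m)}$ for large $m$.

## 5. Concluding Remarks

In the Gaussian models above, alternating between denoising and screening cannot give a breakdown point independent of the sparsity at polynomial sample sizes. Theorems 1–3 show how far it can go.

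The results have limits. The lower bounds concern passes and memory, and do not settle the running time of algorithms with random access to the data. They contaminate the features, so they do not contradict the conjecture of Wang et al. (to appear), which is phrased for the conditional law of the response. The upper bounds use the known marginal law of the features and the mixture model (2.1). We have not determined the sharp constant for correlated designs, or for unequal coefficients at a nonvanishing NCR. All results are asymptotic, and the algorithm has not been tested numerically.

## Supplementary Material

Below, $c$ and $C$ are positive constants that may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$.

### S1. Two Cited Results

**Fact 1** (Bar-Yossef et al., 2004; shared randomness by Newman, 1991). Suppose that $h\ge2$ players hold sets $A_1,\dots,A_h\subset\{1,\dots,N\}$. Either the sets are pairwise disjoint, or they have one common element and are otherwise disjoint. The players share random numbers and write on a common blackboard. A protocol that distinguishes the two cases with error at most $1/10$ on every input must write at least $cN/h^2-C\log(hN)$ bits in the worst case.

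**Fact 2** (Diakonikolas, Kane and Pensia, 2020; Depersin and Lecué, 2022). Take $N$ i.i.d. vectors in $\mathbb R^d$ with mean $\boldsymbol\xi$ and covariance at most $v\mathbf I$, and replace at most $\epsilon N$ of them arbitrarily. Let $\epsilon+(\log N)/N$ be below an absolute constant. A polynomial-time estimator, which uses $\epsilon$ but not $v$, satisfies
$$\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_2^2\le Cv\{\epsilon+(d+\log N)/N\}$$
with probability at least $1-1/N$.

Our algorithm applies Fact 2 with $\epsilon=2r^*$.

### S2. Proof of Theorem 1

In Lemmas 1 and 2, the clean features are i.i.d. from $\mu$, and $\emptyset\ne\mathcal H\subset\mathcal M$. Let $W$ be a one-to-one function of $(y,\boldsymbol x_{\mathcal M\setminus\mathcal H})$. Write $f_W(w)$ for its clean density with respect to a measure $dw$, and $f_j(w\mid u)$ for its clean density given $x_j=u$.

**Lemma 1.** *For $j\in\mathcal H$, let $\tilde f_j\ge0$ satisfy $\int\tilde f_j(w\mid u)\mu(du)=f_W(w)$. Suppose that a probability density $q$ satisfies $q(w)\ge\pi_1\tilde f_j(w\mid u)$ for all $j,u,w$. Then there is a $Q$ such that, under (2.1):*

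*(a) the irrelevant features are i.i.d. from $\mu$ and independent of $(y,\boldsymbol x_{\mathcal M})$;*

*(b) $W$ has density $q$, and for $j\in\mathcal H$ the pair $(W,x_j)$ has density $q+\pi_1(f_j-\tilde f_j)$ with respect to $dw\,\mu(du)$.*

*Proof.* If $\pi_0=0$, the assumptions force $q=f_W=\tilde f_j$ almost everywhere, and the claim is immediate. Otherwise, define $Q$ as follows. Draw $W$ from $(q-\pi_1f_W)/\pi_0$. Given $W=w$, draw the $x_j$, $j\in\mathcal H$, independently with $\mu$-densities
$$\frac{q(w)-\pi_1\tilde f_j(w\mid u)}{q(w)-\pi_1f_W(w)}.$$
Draw the irrelevant features independently from $\mu$. Adding $\pi_1P$ and $\pi_0Q$ gives (a) and (b). ∎

The features in $\mathcal H$ may remain strongly dependent on one another. The next lemma shows that a memory-limited procedure cannot use this dependence.

**Lemma 2.** *Let $\log m=o(\log p)$, and let the contaminated law satisfy (a). Suppose that for each $j\in\mathcal H$, the $\chi^2$ divergence of the law of $(W,x_j)$ from $\mathrm{law}(W)\otimes\mu$ is at most $\chi$, where $n\chi=o(\log p)$. Then every memory-limited procedure has $\Pr(\hat{\mathcal M}\cap\mathcal H\ne\emptyset)\to0$ for some placement.*

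*Proof.* By adding an irrelevant feature to $\mathcal H$ if necessary, assume $h=|\mathcal H|\ge2$. Number its members $a=1,\dots,h$. Put $\mathcal M\setminus\mathcal H$ in the first columns, and reserve $h$ consecutive segments of $p'=\lfloor(p-m)/h\rfloor$ columns. Place member $a$ at an independent uniform position $J_a$ in segment $a$. It suffices to prove the claim for this random placement. Suppose instead that the probability is at least $\epsilon>0$ along a subsequence.

*Step 1: a mixture representation.* Let $\mathbf W$ collect the $n$ values of $W$. Given $\mathbf W$, let $\nu$ be the joint law of the $h$ columns in $\mathcal H$, with marginals $\nu_a$. Put $M=p^{\delta/2}$. To *censor* a draw from $\nu_a$ means to replace it by a fresh draw from $\mu^n$ if $d\nu_a/d\mu^n>M$ at that point.

The law $\nu_a'$ of a censored draw is at most $(M+1)\mu^n$. With $\theta=1/(M+1)$, there is therefore a probability law $\nu_a''$ such that
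$$\mu^n=\theta\nu_a'+(1-\theta)\nu_a''.\tag{S.1}$$
Averaged over $\mathbf W$ and a draw from $\nu_a$, the ratio $d\nu_a/d\mu^n$ has mean at most $(1+\chi)^n$. By Markov's inequality, censoring alters a draw from $\nu$ with probability at most $h(1+\chi)^n/M=o(1)$.

*Step 2: a protocol.* Take an instance of Fact 1 with $N=\lfloor\theta p'/2\rfloor$. From shared randomness, the players draw:

- $\mathbf W$ and all columns outside the segments;
- independent tuples $(X_{i1},\dots,X_{ih})\sim\nu$ for $i=1,\dots,N$;
- for each $a$, a set $I_a$ containing each position of segment $a$ independently with probability $\theta$, and a uniform injection $\iota_a:\{1,\dots,N\}\to I_a$.

If some $|I_a|<N$, they answer "disjoint". Otherwise player $a$ fills segment $a$. For $i\in A_a$, position $\iota_a(i)$ receives the censored $X_{ia}$. The other positions of $I_a$ receive fresh draws from $\nu_a'$, and those outside $I_a$ receive fresh draws from $\nu_a''$.

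The players run the procedure, writing its state on the blackboard whenever it changes segment, and finally writing $\hat{\mathcal M}$. For each retained position of the form $\iota_a(i)$, players 1 and 2 announce whether they hold $i$. They answer "intersecting" if and only if both hold some such $i$. The cost is $O(hST+K\log p)=p^{1-\delta+o(1)}$ bits, and there is no error on disjoint inputs.

*Step 3: intersecting inputs.* Let $i^*$ be the common element, and put $J_a=\iota_a(i^*)$. Every other tuple is used by at most one player. Hence, given $\mathbf W$ and all $(I_a,J_a)$, the columns at $J_1,\dots,J_h$ form a censored draw from $\nu$. The remaining columns are independent of these and of one another, with law $\nu_a'$ inside $I_a$ and $\nu_a''$ outside it.

In the protocol, $J_a$ is uniform on $I_a$. Consider instead drawing $J_a$ uniformly from the segment, putting it in $I_a$, and including each other position with probability $\theta$. This second law of $(I_a,J_a)$ has density $|I_a|/(\theta p')$ with respect to the first. Since $|I_a|$ is binomial, the total variation distance over all segments, including the chance of stopping early, is $O(h/\sqrt{\theta p'})=o(1)$.

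Under the second law, (S.1) makes all remaining columns i.i.d. from $\mu^n$. By Step 1, the simulated data and positions are thus within $o(1)$ in total variation of the true experiment. The protocol therefore finds $i^*$ with probability at least $\epsilon/2$.

A bounded number of repetitions reduces the error below $1/10$. But $N/h^2=p^{1-\delta/2-o(1)}$, which contradicts Fact 1. ∎

*Proof of Theorem 1.* Take $\mathcal H=\mathcal H^*$, $V=\sigma^2+\|\boldsymbol\beta^*_{\mathcal H}\|_2^2$, and
$$w=(y-\boldsymbol x_{\mathcal M\setminus\mathcal H}^{\mathrm T}\boldsymbol\beta^*_{\mathcal M\setminus\mathcal H})/\sqrt V.$$
Let $W=(w,\boldsymbol x_{\mathcal M\setminus\mathcal H})$. Its second component is independent of $(w,\boldsymbol x_{\mathcal H})$, so we absorb its law into $dw$. Then $f_W=\phi$, and $f_j(\cdot\mid u)$ is the $N(\rho_ju,1-\rho_j^2)$ density. Here $\rho_j=\beta_j^*/\sqrt V$ satisfies $|\rho_j|\le\rho:=\Lambda^{-1/2}$, and $\rho\to0$ by C1.

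In this proof put $t=\sqrt{2(1+\eta)\ell}$, and let $X\sim N(0,1)$. Set $\tilde f_j(w\mid u)=f_j(w\mid u)$ for $|u|\le t$. For $|u|>t$, set $\tilde f_j(w\mid u)=\mathbb E\{f_j(w\mid X)\mid|X|>t\}$. The average of $\tilde f_j$ over $u$ is then $\phi(w)$. Since
$$f_j(w\mid u)\le(1-\rho^2)^{-1/2}\phi\{(|w|-\rho|u|)_+\},$$
every $\tilde f_j$ is bounded by
$$F(w)=(1-\rho^2)^{-1/2}\,\mathbb E\big[\phi\{(|w|-\rho|X|)_+\}\ \big|\ |X|>t\big].$$
Using $\mathbb E(|X|\mid|X|>t)\le t+1/t$ and $\rho^2=o(r^*)$, we get
$$\int F\le\frac{1+\sqrt{2/\pi}\,\rho(t+1/t)}{\sqrt{1-\rho^2}}=1+\{\sqrt{1+\eta}+o(1)\}r^*\le1+r=\frac1{\pi_1}.$$
Thus Lemma 1 applies with $q=F/\int F$, and $q\ge\pi_1F\ge\pi_1\phi$.

It remains to bound the divergence in Lemma 2. The difference $f_j-\tilde f_j$ vanishes for $|u|\le t$. On $|u|>t$, the function $\tilde f_j$ is the conditional mean of $f_j$, so replacing it by $\phi(w)$ can only increase the mean squared difference. The divergence is therefore at most
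$$\int_{|u|>t}\phi(u)\int\frac{\{f_j(w\mid u)-\phi(w)\}^2}{\phi(w)}\,dw\,du=\int_{|u|>t}\phi(u)\left\{\frac{e^{\rho_j^2u^2/(1+\rho_j^2)}}{\sqrt{1-\rho_j^4}}-1\right\}du.$$
For large $n$, the expression in braces is at most $2\rho^2u^2e^{2\rho^2u^2}$. So the integral is at most
$$\rho^2e^{-\{1-o(1)\}t^2/2}=o(e^{-\ell}/\Lambda)=o\{(\log p)/n\}.$$
Lemma 2 completes the proof. ∎

### S3. Proofs of Theorems 2 and 3

**Lemma 3.** *Consider the tournament for $(\mathcal E,U)$, with $\gamma\le1/50$. Suppose that a feature $j$ and a number $g\in(0,1]$ satisfy:*

*(a) $P(\mathcal E\mid x_j\in U)\ge P(\mathcal E)+g$ and $rQ(\mathcal E)\le(1-10\gamma)g$;*

*(b) $P(\mathcal E\mid x_l\in U)\le P(\mathcal E)+\gamma g$ for all but at most $\gamma B$ features $l$;*

*(c) $P(v=0\mid x_j\in U)\le\gamma g$ for every block of size $B$ containing $j$.*

*Then $j$ survives with probability at least $1-L(B+1)\exp(-n_*\gamma^2g^2/3)$, where $n_*=n'\pi_1\mu(U)$.*

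*Proof.* Condition on the earlier rounds, which fixes the block containing $j$. For $0<a\le1$, a binomial variable with mean at most $\lambda$ deviates from its mean by $a\lambda$ in a given direction with probability at most $e^{-a^2\lambda/3}$. Taking $a=\gamma g$, the following hold except with probability $(B+1)\exp(-n_*\gamma^2g^2/3)$:

- the clean observations give $Z_j\ge n_*\{P(\mathcal E)+g-2\gamma g\}$;
- they contribute at most $n_*\{P(\mathcal E)+2\gamma g\}$ to each $Z_l$ with $l$ not exceptional in (b);
- at most $n'\pi_1(1-9\gamma)g$ noisy observations lie in $\mathcal E$.

After denoising, each noisy observation contributes to at most $(1+\gamma)B\mu(U)$ scores. Their total contribution is thus at most $(1-8\gamma)Bn_*g$. A nonexceptional feature needs a contribution of at least $(1-4\gamma)n_*g$ to reach $Z_j$. At most $B(1-8\gamma)/(1-4\gamma)\le(1-4\gamma)B$ features can receive this much.

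Hence at least $3\gamma B$ features score strictly below $j$, and $j$ survives the round. A union bound over the rounds finishes the proof. ∎

We verify (a) by averaging. Suppose that $\mathcal E_1,\dots,\mathcal E_N$ partition the sample space, that $\sum_kg_k\ge(1-\eta/2)\bar r$, and that $r\le(1-\eta)\bar r$. Then some $k$ satisfies
$$g_k\ge(1+\eta/4)\,rQ(\mathcal E_k)+\eta\bar r/(4N),\tag{S.2}$$
because the right sides sum to at most $(1-\eta/2)\bar r$. For this $k$ and $\gamma\le\eta/50$, we have $rQ(\mathcal E_k)\le(1-\eta/5)g_k\le(1-10\gamma)g_k$.

To keep the memory finite, stored reals are clipped at $\pm2^n$ and rounded to multiples of $2^{-n}$. By C3, this changes the clean probabilities and moments below by less than any power of $1/n$, and we omit it from the notation. For noisy observations we use only that the events form a partition, which remains true.

**Lemma 4.** *Assume C1–C3 and $r\le(1-\eta)r^*$. Fix $\boldsymbol b$ with $V=\mathrm{Var}(e)\le n^{2\tau+2}$, and put $\rho=(1-\eta/8)\Lambda^{-1/2}$. The tournaments of one stage retain at most $n^{1-c}$ features. With probability at least $1-\exp(-n^c)$, these include every $j$ with $|\mathrm{corr}(x_j,e)|\ge\rho$.*

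*Proof.* There are $O(\log n)$ tournaments and $B=O(ne^{-\eta\ell/4})$, which gives the size bound. For large $n$,
$$\mu(U_k)\ge2\phi(t+1)\ge e^{-(1-3\eta/8)\ell},\qquad B\mu(U_k)\ge\Lambda e^{\eta\ell/8}.\tag{S.3}$$
Write $\boldsymbol\Delta=\boldsymbol\beta^*-\boldsymbol b$ and $\rho_l=\mathrm{corr}(x_l,e)$. Then $\sum_l\rho_l^2=\|\boldsymbol\Sigma\boldsymbol\Delta\|_2^2/V\le\kappa$. Fix $j$ with $|\rho_j|\ge\rho$. We check the three conditions of Lemma 3.

*Condition (a).* Choose $s\in\mathcal S$ with $\lambda=\mathrm{Cov}(x_j,e)/s\in[1,1+G^{-2}]$. Given $x_j=u\in U_k$, the variable $e/s$ is normal with standard deviation at most $\lambda/\rho$. Its mean $\lambda u$ is within $t/G^2+2$ of $u_k$.

Each finite endpoint of the cell of $u_k$ is at distance $t/G$ from $u_k$. For large $n$ it is therefore crossed with probability at most $1-\Phi(z)$, where $z=(1-3/G)\rho t/G$. The $G+1$ cells have $2G$ finite endpoints in all. With $g_k=P(\mathcal E_{k,s}\mid x_j\in U_k)-P(\mathcal E_{k,s})$, it follows that
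$$\sum_kg_k\ge G\{2\Phi(z)-1\}\ge(1-\eta/8)\sqrt{2/\pi}\,\rho t>(1-\eta/2)r^*.$$
The middle inequality holds for a large constant $G$, because $\rho t=O(1)$. By (S.2), condition (a) holds for some $k$, with $g=g_k\ge cr^*$. Fix this $k$ and write $U=U_k$.

*Condition (b).* For $u\in U$, the total variation distance between $N(\rho_lu,1-\rho_l^2)$ and $N(0,1)$ is at most $C|\rho_l|t$. An exceptional feature therefore has $|\rho_l|\ge cr^*/t\ge c\Lambda^{-1/2}$. There are at most $C\Lambda=o(B)$ such features.

*Condition (c).* Condition on $x_j=u\in U$. Since $\sum_l\Sigma_{jl}^2\le\kappa$, at most $\kappa t^6=o\{B\mu(U)\}$ features have $|\Sigma_{jl}|>t^{-3}$. Each other feature lies in $U$ with conditional probability $\{1+o(1)\}\mu(U)$, uniformly. Their conditional correlation matrix $\boldsymbol\Omega$ has norm at most $2\kappa$.

For standardized jointly normal variables $z_l$ with correlation matrix $\boldsymbol\Omega$, the Hermite expansion gives
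$$\mathrm{Var}\sum_l\psi_l(z_l)=\sum_{d\ge1}\boldsymbol a_d^{\mathrm T}\boldsymbol\Omega^{\circ d}\boldsymbol a_d\le\|\boldsymbol\Omega\|\sum_l\mathrm{Var}\,\psi_l(z_l).$$
Here $\boldsymbol a_d$ collects the coefficients of degree $d$, and the entrywise powers satisfy $\|\boldsymbol\Omega^{\circ d}\|\le\|\boldsymbol\Omega\|$ by Schur's inequality. Chebyshev's inequality now bounds the probability in (c) by $C/\{B\mu(U)\}$. This is $o(r^*)$ by (S.3).

Finally, $\pi_1\ge c$ and $n'\ge cn/(\log n\log p)$. Hence $n_*g^2\ge ce^\ell\mu(U)/\log n\ge n^c$. Apply Lemma 3 and take a union bound over the at most $\kappa/\rho^2$ choices of $j$. Since $L$, $B$ and $\rho^{-2}$ are $O(n)$, the claim follows. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\boldsymbol b=\boldsymbol 0$. The events depend only on $y$, so one pass suffices. Each tournament stores at most $LB$ indices, with at most $n$ indicator bits for each. ∎

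*Proof of Theorem 3.* The size bound follows from Lemma 4. The memory holds the buffers and the $n|A|$ rounded entries of the retained columns. Each stage runs $O(\log n)$ tournaments at cost $O(np/R)$ each. The robust means cost $n^{O(1)}=o(p)$ operations.

Consider one stage, conditionally on the earlier ones. Put $\boldsymbol\xi=\boldsymbol\Sigma\boldsymbol\Delta$, $D=\boldsymbol\Delta^{\mathrm T}\boldsymbol\Sigma\boldsymbol\Delta$ and $V=\sigma^2+D$. Let $A$ be the enlarged set, and $\mathcal H=\mathcal M\setminus A$. By Lemma 4,
$$\xi_j^2\le(1-\eta/8)V/\Lambda\qquad\text{for }j\notin A.\tag{S.4}$$

The clean vector $e\,\boldsymbol x_A$ has mean $\boldsymbol\xi_A$ and covariance $V\boldsymbol\Sigma_{AA}+\boldsymbol\xi_A\boldsymbol\xi_A^{\mathrm T}\preceq2\kappa V\mathbf I$. By Chernoff's bound, the estimation batch has at most a fraction $2r^*$ of noisy observations. Fact 2 then gives $\|\hat{\boldsymbol\xi}-\boldsymbol\xi_A\|_2^2\le\omega V$, for a deterministic $\omega\to0$. These events fail with probability $O\{(\log n)/n\}$ per stage.

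Denote updated quantities by a superscript $+$. Expanding the square and using $\boldsymbol\Sigma\preceq\kappa\mathbf I$,
$$D^+\le D-\frac{2\hat{\boldsymbol\xi}^{\mathrm T}\boldsymbol\xi_A-\|\hat{\boldsymbol\xi}\|_2^2}{\kappa}\le D-\frac{\|\boldsymbol\xi_A\|_2^2}{\kappa}+\omega V.\tag{S.5}$$
In particular $V^+\le(1+\omega)V$, so $V\le n^{2\tau+2}$ at every stage, as Lemma 4 requires. Note also that $\boldsymbol\Delta$ agrees with $\boldsymbol\beta^*$ outside $A$.

*Case (i).* Here $\boldsymbol\xi=\boldsymbol\Delta$. If $\mathcal H\ne\emptyset$, then (S.5), (3.1) and (S.4) give
$$V^+\le\sigma^2+\|\boldsymbol\beta^*_{\mathcal H}\|_2^2+\omega V\le\Lambda\|\boldsymbol\beta^*_{\mathcal H}\|_\infty^2+\omega V\le(1-\eta/16)V.$$
Initially $V\le n^{4\tau}\sigma^2$, and always $V\ge\sigma^2$. So $\mathcal H$ becomes empty within $O(\log n)$ stages. It stays empty because $A$ only grows.

*Case (ii).* By the Cauchy–Schwarz inequality and (S.4),
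$$D^2=(\boldsymbol\Delta^{\mathrm T}\boldsymbol\xi)^2\le\|\boldsymbol\Delta\|_2^2\big(\|\boldsymbol\xi_A\|_2^2+\|\boldsymbol\xi_{\mathcal H}\|_2^2\big)\le\kappa D\big(\|\boldsymbol\xi_A\|_2^2+mV/\Lambda\big).$$
Substituting in (S.5) gives, for large $n$,
$$D^+\le(1-\kappa^{-2})D+\Big(\frac m{\kappa\Lambda}+\omega\Big)(\sigma^2+D)\le\Big(1-\frac1{2\kappa^2}\Big)D+\frac{\beta_{\min}^2}{15\kappa^3}.$$
After $R$ stages, $D\le\beta_{\min}^2/(5\kappa)$. Hence $\|\boldsymbol b-\boldsymbol\beta^*\|_2<\beta_{\min}/2$. Since $\boldsymbol b$ is supported on $A$, both conclusions follow. ∎

### S4. Proof of Theorem 4

*Impossibility.* If $1+r\ge\Gamma(\mathcal H)$, Lemma 1 applies with $\tilde f_j=f_j$ and
$$q(w)=\max_{j\in\mathcal H,\,u}f_j(w\mid u)/\Gamma(\mathcal H).$$
Each $x_j$, $j\in\mathcal H$, then has law $\mu$ and is independent of $W_{\mathcal H}$. Lemma 2 with $\chi=0$ proves the negative part of (i).

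When $\mathcal H=\{j\}$, the law of the data does not depend on the position of $j$. For some position, $j$ is therefore retained with probability at most $K/(p-m+1)$. This proves the negative part of (ii).

*The positive part of (i).* Choose $\eta$ with $r\le(1-\eta)r_1$, take $\gamma$ as in Section 2.3, and let $B$ be a large constant multiple of $1/\gamma$. Start from $A=\emptyset$ and run $m$ stages on fresh batches of size $n'=\lceil C'\log\log p\rceil$.

In a stage, consider every $A'\subset A$ with $|A'|<m$, every value $w$ and every feature value $u$. Run the tournament for $\mathcal E=\{(y,\boldsymbol x_{A'})=w\}$ and $U=\{u\}$, and add its survivors to $A$. The size of $A$ stays bounded, and the memory is polylogarithmic in $p$.

Suppose that $\mathcal H=\mathcal M\setminus A$ is nonempty, and take $A'=\mathcal M\cap A$. The numbers
$$g_w=\max_{j\in\mathcal H,\,u}P(W_{\mathcal H}=w\mid x_j=u)-P(W_{\mathcal H}=w)$$
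sum to $\Gamma(\mathcal H)-1\ge r_1$. By (S.2), condition (a) of Lemma 3 holds for some $w$, $u$ and $j\in\mathcal H$, with $g\ge c$. Condition (b) holds when $\gamma B\ge m$, since irrelevant features are independent of $W_{\mathcal H}$. Condition (c) holds for large $B$ by Chebyshev's inequality.

The failure probability is at most $L(B+1)e^{-cn'}$, which tends to zero for large $C'$. Each stage thus adds a relevant feature until none is missing.

*The positive part of (ii).* For an ordered tuple $J$ of $m$ distinct columns, let $P_J$ be the clean law with that placement. Let $\hat P$ be the empirical law and $N$ a large constant. Call $J$ *plausible* if
$$\hat P\psi\ge\pi_1P_J\psi-N^{-2}$$
for every $[0,1]$-valued function $\psi$ of $y$ and at most $mN$ features. The alphabets are finite, so Hoeffding's inequality and a union bound over $O(p^{mN})$ cell probabilities apply. For $n\ge C\log p$, the true tuple is therefore plausible with probability tending to one. We output the union of the plausible tuples, and show that their number is bounded.

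The sunflower lemma (Erdős and Rado, 1960) states that any family of more than $m!(k-1)^m$ sets of size $m$ contains $k$ sets with identical pairwise intersections. Apply it with $k=m^2N$ to the sets $\{(a,J_a):a\le m\}$. If there are too many plausible tuples, then $m^2N$ of them agree outside some nonempty set $\mathcal H$ of roles and differ pairwise in each role of $\mathcal H$.

Call the columns in the roles $\mathcal H$ the *petal* of a tuple. Each petal meets fewer than $m^2$ others. We can therefore choose tuples $J^1,\dots,J^N$ with disjoint petals, and they all share the variable $W=W_{\mathcal H}$.

Let $z(w)$ maximize $P(W=w\mid\boldsymbol x_{\mathcal H}=z)$. Let $\psi_d$ be the indicator that petal $d$ takes the value $z(W)$, divided by the number of petals that do so, with $0/0=0$. Then $\sum_d\psi_d\le1$.

Under $P_{J^d}$, the other petals are independent of one another and of $W$ and petal $d$. Write $\mu_z=P(\boldsymbol x_{\mathcal H}=z)$. The identity $\mathbb E\{1+\mathrm{Bin}(N-1,a)\}^{-1}=\{1-(1-a)^N\}/(Na)$ gives
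$$P_{J^d}\psi_d=\frac1N\sum_wP\{W=w\mid\boldsymbol x_{\mathcal H}=z(w)\}\,\{1-(1-\mu_{z(w)})^N\}.$$
For any $j\in\mathcal H$,
$$\sum_w\max_zP(W=w\mid\boldsymbol x_{\mathcal H}=z)=\mathbb E\sum_y\max_{\boldsymbol x_{\mathcal H}}f(y\mid\boldsymbol x_{\mathcal M})\ge\mathbb E\sum_y\max_{x_j}f(y\mid\boldsymbol x_{\mathcal M})=\Gamma(\{j\}).$$
Summing the plausibility inequalities over $d$ now yields
$$1\ge\frac{1+r_2}{1+r}\Big\{1-\big(1-\min_u\mu(u)^m\big)^N\Big\}-\frac1N.$$
Since $r<r_2$, this fails for large $N$. Hence the number of plausible tuples is bounded. ∎

## References

Alon, N., Y. Matias, and M. Szegedy (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences 58*, 137–147.

Bar-Yossef, Z., T. S. Jayram, R. Kumar, and D. Sivakumar (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences 68*, 702–732.

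Chen, Y., C. Caramanis, and S. Mannor (2013). Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.

Chen, Z. and J. Chen (2009). Tournament screening cum EBIC for feature selection with high-dimensional feature spaces. *Science in China Series A 52*, 1327–1341.

Dagan, Y. and O. Shamir (2018). Detecting correlations with little memory and communication. In *Conference on Learning Theory*.

Depersin, J. and G. Lecué (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *The Annals of Statistics 50*, 511–536.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I. and D. M. Kane (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.

Diakonikolas, I., D. M. Kane, and A. Pensia (2020). Outlier robust mean estimation with subgaussian rates via stability. In *Advances in Neural Information Processing Systems 33*.

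Erdős, P. and R. Rado (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society 35*, 85–90.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B 70*, 849–911.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli 26*, 1139–1170.

Iakovidis, G. and A. Pensia (2026). Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.

Issa, I., A. B. Wagner, and S. Kamath (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory 66*, 1625–1657.

Liu, L., T. Li, and C. Caramanis (2019). High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237.

Liu, L., Y. Shen, T. Li, and C. Caramanis (2020). High dimensional robust sparse regression. In *International Conference on Artificial Intelligence and Statistics*.

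Newman, I. (1991). Private vs. common random bits in communication complexity. *Information Processing Letters 39*, 67–71.

Pensia, A. (2024). A sub-quadratic time algorithm for robust sparse mean estimation. arXiv:2403.04726.

Prasad, A., A. S. Suggala, S. Balakrishnan, and P. Ravikumar (2020). Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society: Series B 82*, 601–627.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association 104*, 1512–1524.

Wang, L., P. Lai, C. Xu, and X. Li (to appear). Hybrid denoising-screening for high-dimensional contaminated data. *Statistica Sinica*. doi:10.5705/ss.202024.0248.

Wang, X. and C. Leng (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society: Series B 78*, 589–611.

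Xu, C. and J. Chen (2014). The sparse MLE for ultrahigh-dimensional feature screening. *Journal of the American Statistical Association 109*, 1257–1269.
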